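# Overlap Squares the Straggler Overhead: The Idle Time of Overlap-Local-SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Overlap-Local-SGD runs each all-reduce in the background of the next $\tau$ local steps. Nobody waits while the anchor model arrives on time, but during such a stretch nothing keeps the workers' clocks together. We ask how much time is lost in the long run when step times are random. For light-tailed step times and many workers, a small relative straggler overhead $\varepsilon$ of Local SGD becomes $\varepsilon^2/4$ if communication is fast, but only $\varepsilon/2$ if communication just fits into a round. For $m$ workers and a fixed communication time, the idle time per round stays bounded as $\tau\to\infty$ exactly when the step time has finite variance. It then converges to $\kappa_m$ times the variance-to-mean ratio, where $\kappa_m$ depends only on $m$. We prove that $2\kappa_m=\log m+\log\log\log m+O(1)$.

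## 1. Introduction

In Local SGD, $m$ workers average their models after every $\tau$ steps. Each synchronization costs the time of an all-reduce, plus the time spent waiting for the slowest worker. With random step times, the second cost grows like $\sqrt{\tau}$ per round. It is easy to compute, because all workers start each round together [2, 3].

Wang, Liang and Joshi [1] proposed Overlap-Local-SGD to reduce both costs. A worker pulls its model towards an anchor that was averaged in the background, and then continues. They point out that no worker idles if the anchor is ready before the fastest worker finishes its round. However, this condition undermines itself. As long as it holds, the clocks of the workers are independent random walks, so they separate until it fails. How much of the straggler delay does the overlap remove in the long run?

In this paper, we answer this question with sharp asymptotics. Let $\Delta$ be the straggler delay per round of Local SGD. Let the *slack* $b$ be the mean computation time of a round minus the communication time. For many workers, the idle time per round falls from $\Delta/2$ at $b=0$ to $\Delta^2/(4b)$ when $b\gg\Delta$. Thus the period at which communication is first hidden is too short to hide the stragglers. For any fixed $m$, we identify the limiting idle time through a Brownian constant $\kappa_m$, which we determine up to a bounded error. Its expansion contains a triple logarithm, which arises because one unusually late worker delays all the others.

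## 2. Runtime Model

**Preliminaries.** There are $m\ge2$ workers. The durations of the local steps are i.i.d. copies of a non-constant random variable $Y\ge0$, with mean $\mu<\infty$ and variance $\sigma^2\le\infty$. Worker $i$ computes for time $\tau\mu+\xi_{i,r}$ in round $r$, so $\xi_{i,r}$ is a sum of $\tau$ centered step times. An all-reduce ends a time $c\ge0$ after the last worker enters it. We assume that it fits into an average round:
$$b:=\tau\mu-c\ge0 .$$
Define
$$W_i(\ell)=\sum_{r=0}^{\ell-1}\xi_{i,r},\qquad \Delta_\ell=\mathbb E\max_iW_i(\ell),\qquad \Lambda(\theta)=\log\mathbb E e^{\theta(Y-\mu)} .$$
In blocking Local SGD, the mean idle time per round is $\Delta_1+c$.

**The Overlapped Pipeline.** Let $S_i(r)$ be the time at which worker $i$ starts round $r$ and hands its model to the communication thread. Put $M(r)=\max_iS_i(r)$. The resulting anchor is ready at time $M(r)+c$, and the pullback at the end of round $r$ needs it. Hence the pipeline of [1, Fig. 3] obeys
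$$S_i(r+1)=\max\{S_i(r)+\tau\mu+\xi_{i,r},\;M(r)+c\},\qquad S_i(0)=0. \tag{1}$$
The pullback and momentum parameters do not enter (1), and the iterates do not depend on the timing. Our object is
$$I=\lim_{R\to\infty}\frac{\mathbb E N(R)}{R},\qquad N(R)=M(R)-R\tau\mu .$$
Since $M(R-1)\le S_i(R)\le M(R)$, this is the long-run idle time per round of each worker. We call $I/(\tau\mu)$ the *relative overhead*.

**Path Form of the Recursion.** Call a word $(i_0,\dots,i_{R-1})$ over $\{*,1,\dots,m\}$ *admissible* if two different workers are never adjacent in it. The letter $*$ stands for an all-reduce, and we set $\xi_{*,r}=-b$. By induction on (1), $S_i(R)-R\tau\mu$ is the largest weight $\sum_r\xi_{i_r,r}$ of an admissible word ending in $i$ or $*$. Therefore
$$N(R)=\max_{\text{admissible words}}\ \sum_{r<R}\xi_{i_r,r}. \tag{2}$$
A word can be cut in two, so $\mathbb EN$ is subadditive and $I$ exists. Any two words can also be joined by a $*$. These two operations give, for every $R\ge1$,
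$$\frac{\mathbb EN(R)-b}{R+1}\le I\le\frac{\mathbb EN(R)}{R}. \tag{3}$$

## 3. Related Works

CoCoD-SGD [4] also overlaps an all-reduce with a full round, so our results apply to it. Recent overlapped methods such as LOSCAR-SGD [5] and LACCO [6] come with bounds on the optimization error. The runtime analyses in [2, 3] allow random step times, but concern blocking or parameter-server schemes. We know of no earlier sharp asymptotics for (1).

In parallel computing, (1) is an instance of Gupta's fuzzy barrier [7]. Eichenberger and Abraham [8] modeled such barriers and compared the model with measurements. The observation that slack absorbs random load imbalance belongs to that literature. Representations like (2) are standard for max-plus systems [9]. For fork-join networks with blocking, [10] treats existence and structural properties of the throughput, and [11] gives conditions under which it stays positive as the network grows.

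The closest sharp result is due to Meijer et al. [12] and concerns an *open* Brownian fork-join queue. With deterministic arrivals, its $m$ backlogs are independent. For variance $2$ and drift $-1$, their maximum is asymptotically $\log m$ plus a Gumbel variable. This suggests our leading term. In (1), however, the slowest worker feeds back into all the others. Theorem 4 shows that, in the same units, the required slack exceeds the open-queue value by a diverging amount.

The mechanism behind this excess resembles the exponential model of Brunet, Derrida, Mueller and Munier [13], in which $L$ particles move at speed about $\log\log L$. Here the number of "particles" is a power of $\log m$. For $m=2$, our Brownian functional reduces to the truncated variation [14].

## 4. Runtime Analysis

We begin with bounds that hold for all $m$ and $\tau$.

**Theorem 1.** *For every $\theta>0$ with $\Lambda(\theta)<\infty$, put $y=\tau\Lambda(\theta)/\theta$. Then*
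$$0<\sup_{\ell\ge1}\frac{\Delta_\ell-b}{\ell+1}\le I\le y\left(1+\frac{m}{e^{\theta(b+y)}-1}\right).$$
*The lower bounds need only a finite mean.*

So no amount of slack removes all waiting. On the other hand, suppose that $Y$ lies in an interval of length $s$. Hoeffding's lemma and the choice $\theta=\log(m+1)/b$ give $I\le\tau s^2\log(m+1)/(4b)$. For fixed $c$, this stays bounded as $\tau\to\infty$.

The next theorem shows that the lower bound is asymptotically exact.

**Theorem 2.** *Fix the law of $Y$, with $\Lambda$ finite near $0$. Let $m\to\infty$ and $\tau/\log m\to\infty$, and put $\Delta=\sigma\sqrt{2\tau\log m}$. Then $\Delta_1\sim\Delta$ and, uniformly in $0\le b\le\tau\mu$,*
$$I\sim I_*:=\max_{\ell\in\{1,2,\dots\}}\frac{\Delta\sqrt\ell-b}{\ell+1}.$$
*In particular, $I\sim\Delta/2$ if $b/\Delta\to0$, and $I\sim\Delta^2/(4b)$ if $b/\Delta\to\infty$.*

Table 1 lists the consequences for a fixed communication time. For a target overhead $\delta$, the overlap multiplies the required period by $\delta/4$. This matters because the convergence theorem of [1] requires at least $60m\tau^2/\alpha^2$ iterations, where $\alpha$ is the pullback parameter.

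| | Local SGD | Overlap-Local-SGD |
|---|---|---|
| Idle time per round | $\sigma\sqrt{2\tau\log m}$ | $\sigma^2\log m/(2\mu)$ |
| Relative overhead | $\varepsilon$ | $\varepsilon^2/4$ |
| Period giving overhead $\delta\to0$ | $2\sigma^2\log m/(\mu^2\delta^2)$ | $\sigma^2\log m/(2\mu^2\delta)$ |

*Table 1. Leading terms under the assumptions of Theorem 2, for fixed $c$.*

We next fix the number of workers. Let $B_1,\dots,B_m$ be independent standard Brownian motions. A *path* divides $[0,T]$ into finitely many segments and assigns a worker to each. Its *gain* is the sum of the increments of the assigned motions, and the boundaries between segments are its *switches*. Define
$$V_a(T)=\sup_{\text{paths}}\{\text{gain}-a\cdot\#\text{switches}\},\qquad \kappa_m=\lim_{T\to\infty}\frac{\mathbb EV_1(T)}{T}.$$
The expectation is finite (Appendix C), and the limit exists by subadditivity.

**Theorem 3.** *Fix $m$ and the law of $Y$. Let $\tau\to\infty$ with $b/\sqrt\tau\to\infty$. Then $Ib/\tau\to\kappa_m\sigma^2$, also when $\sigma^2=\infty$. In particular, for fixed $c$,*
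$$I\longrightarrow\kappa_m\,\sigma^2/\mu .$$

**Theorem 4.** *As $m\to\infty$,*
$$2\kappa_m=\log m+\log\log\log m+O(1).$$

The proofs are in Appendices A–D. Theorem 4 needs arguments beyond Theorem 1, whose upper bound only gives $2\kappa_m\le\log m+\log\log m+O(1)$. Informally, the next straggler takes time about $\log m$ to emerge after a stall, in suitable units, with a spread of $\sqrt{\log m}$. Each unit of time in this window has its own worst straggler, and each of these delays the other workers. The exponentials of their delays have tails of order $1/x$. Summing them therefore produces an extra factor $\log\log m$, whose logarithm is the correction.

## 5. Conclusions

Overlap-Local-SGD turns a straggler delay of order $\sqrt\tau$ per round into a positive constant, provided that the step time has finite variance and a fixed fraction of the round is left as slack. The triple logarithm is numerically small, but it shows that treating the workers as independent queues fails at second order. Our model has identical workers, independent steps and a constant communication time. We have not treated persistent slowdowns or identified the bounded term in Theorem 4.

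## A. Proof of Theorem 1

Constant words give $\mathbb EN(\ell)\ge\Delta_\ell$, so the lower bound follows from (3). It is positive because $\Delta_\ell\ge\frac12\mathbb E|W_1(\ell)-W_2(\ell)|\to\infty$.

The upper bound uses a Lundberg-type estimate for the overflow of a finite buffer.

**Lemma 1.** *Let $\eta_0,\dots,\eta_{R-1}$ be i.i.d. with mean $-y<0$ and $\mathbb Ee^{\theta\eta_0}\le1$, where $\theta>0$. For $h>0$, let $D$ be the maximum of $\sum_{A}(\sum_{k\in A}\eta_k-h)$ over all families of disjoint integer intervals $A$, including the empty family. Then $\mathbb ED\le Ry/(e^{\theta h}-1)$.*

*Proof.* Put $Q_0=0$, $Q_{k+1}=\min\{h,(Q_k+\eta_k)^+\}$ and $o_k=(Q_k+\eta_k-h)^+$. Then $\eta_k\le Q_{k+1}-Q_k+o_k$. Summing over each interval gives $D\le\sum_ko_k$.

The function $\varphi(z)=e^{\theta z}-\theta z$ is convex and minimal at $0$. Hence
$$\varphi(Q_{k+1})+\varphi'(h)\,o_k\le\varphi(Q_k+\eta_k),\qquad \mathbb E\varphi(Q_k+\eta_k)\le\mathbb E\varphi(Q_k)+\theta y .$$
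Sum over $k$, and use $\varphi(Q_R)\ge\varphi(0)$ and $\varphi'(h)=\theta(e^{\theta h}-1)$. ∎

Fix any $y>0$ and subtract it from the weight of each letter in (2). A word with $p$ maximal runs of worker letters has at least $p-1$ stars, each now of weight $-(b+y)$. Thus
$$N(R)\le Ry+(b+y)+\sum_{i=1}^mD_i, \tag{4}$$
where $D_i$ is the quantity $D$ for $\eta_r=\xi_{i,r}-y$ and $h=b+y$. For $y=\tau\Lambda(\theta)/\theta$ we have $\mathbb Ee^{\theta\eta_0}=1$, and Lemma 1 completes the proof. ∎

## B. Proof of Theorem 2

Put $n=\log m$ and $\theta_\ell=2n/(\Delta\sqrt\ell)$. Since $\theta_1\to0$ and $\Lambda(\theta)\sim\sigma^2\theta^2/2$ at $0$,
$$\ell\tau\Lambda(\theta_\ell)=(1+o(1))\,n\quad\text{uniformly in }\ell\ge1. \tag{5}$$

We first show that
$$\Delta_\ell\sim\Delta\sqrt\ell\quad\text{for every sequence }\ell=\ell(m)\ge1. \tag{6}$$
Jensen's inequality gives $\Delta_\ell\le(n+\ell\tau\Lambda(\theta_\ell))/\theta_\ell$, which is the upper bound. For the lower bound we use moderate deviations [15, Thm. 3.7.1]: if $z\to\infty$ and $z=o(\sqrt k)$, a sum of $k$ centered steps exceeds $\sigma z\sqrt k$ with probability $e^{-(1+o(1))z^2/2}$. For fixed $\delta\in(0,1)$, each $W_i(\ell)$ therefore exceeds $(1-\delta)\Delta\sqrt\ell$ with probability $m^{-(1-\delta)^2+o(1)}$. So the maximum exceeds it with probability tending to one. The negative part of the maximum has mean at most $\sigma\sqrt{\ell\tau}=o(\Delta\sqrt\ell)$. This proves (6).

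By passing to subsequences, it suffices to consider two cases.

**Case 1: $b/\Delta\to\infty$.** For $\ell=\lceil4b^2/\Delta^2\rceil$, both $(\Delta\sqrt\ell-b)/(\ell+1)$ and $(\Delta_\ell-b)/(\ell+1)$ are asymptotic to $\Delta^2/(4b)$. This bounds $I_*$ and $I$ from below. Also, $I_*\le\sup_{t>0}(\Delta\sqrt t-b)/t=\Delta^2/(4b)$.

Finally, apply Theorem 1 with $\theta=(n+\log n)/b$, which tends to $0$. Then $y\sim\tau\sigma^2\theta/2\sim\Delta^2/(4b)$, and the factor in parentheses is at most $1+m/(mn-1)\to1$.

**Case 2: $b/\Delta$ is bounded.** Now $I_*$ is of order $\Delta$ and is attained at a bounded $\ell$. Theorem 1 and (6) give $I\ge I_*-o(\Delta)$.

For the converse, bound $D_i$ in (4) by the sum of the positive parts over all intervals. For every $y>0$ this gives
$$I\le y+m\sum_{\ell\ge1}\mathbb E\big(W_1(\ell)-t_\ell\big)^+,\qquad t_\ell=b+y(\ell+1).$$
Take $y=I_*+\delta\Delta$ with $\delta>0$ fixed. Then $t_\ell\ge\Delta\sqrt\ell+\delta\Delta\ell$, so $\theta_\ell t_\ell\ge2n+2\delta n\sqrt\ell$. By (5) and the inequality $z^+\le e^{\theta z}/\theta$,
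$$I-y\le\sum_{\ell\ge1}\frac{\Delta\sqrt\ell}{2n}\,e^{o(n)-2\delta n\sqrt\ell}=o(\Delta).$$
Letting $\delta\to0$ finishes the proof. ∎

## C. Proof of Theorem 3

First let $\sigma^2<\infty$, and fix $T>0$. For each $a>0$, uniform continuity shows that all sufficiently short segments gain less than $a$. So $V_a(T)$ is finite. It is convex in $a$, and hence continuous on $(0,\infty)$.

Put $R=\lceil Tb^2/(\tau\sigma^2)\rceil$, which tends to infinity. Divide the centered step-time walks by $b$, and let each round take time $h=T/R$. By Donsker's theorem and Skorokhod's representation, we may assume that these walks converge to $B_1,\dots,B_m$ uniformly on $[0,T]$, almost surely. Choose a random $\eta\to0$ that bounds the approximation error, all the $|\xi_{i,r}|/b$, and the oscillation of each $B_i$ on intervals of length $2h$. We claim that, once $\eta<1/3$,
$$V_{1+4\eta}(T)-4\eta\le N(R)/b\le V_{1-3\eta}(T)+2\eta. \tag{7}$$

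For the right inequality, take a word with $k$ stars. Replace each star by the preceding worker. Initial stars take the first worker that appears, or worker 1 if none does. This gives a path with at most $k$ switches, and it changes the rescaled gain by at most $k\eta$. Replacing the walks by the $B_i$ changes the gain by at most $2\eta(k+1)$.

For the left inequality, take a path with $k$ switches and put a star in every round that contains a switch. The resulting word is admissible and has at most $k$ stars. Each of the $k+1$ segments loses at most $2\eta$ by being trimmed, and at most $2\eta$ when its Brownian motion is replaced by the walk.

By (7), $N(R)/b\to V_1(T)$ almost surely. Moreover, $N(R)$ is 1-Lipschitz in each $\xi_{i,r}$, so the Efron–Stein inequality gives
$$\operatorname{Var}(N(R)/b)\le mR\tau\sigma^2/b^2=O(1).$$
A tight sequence with bounded variances is bounded in $L^2$. Hence $\mathbb EN(R)/b\to\mathbb EV_1(T)<\infty$. By (3), every limit point of $Ib/(\tau\sigma^2)$ lies between $(\mathbb EV_1(T)-1)/T$ and $\mathbb EV_1(T)/T$. Let $T\to\infty$. The lower endpoint is positive for large $T$, so $\kappa_m>0$.

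If $\sigma^2=\infty$, replace each step time by $\mathbb E[Y\mid\min(Y,t)]$. This variable is bounded and has mean $\mu$, and its variance tends to infinity with $t$. By (2), $N(R)$ is convex in the step times, so the replacement cannot increase $I$. Apply the finite-variance case and let $t\to\infty$. ∎

## D. Proof of Theorem 4

Throughout, $m$ is large and $n=\log m$. The letters $C,c_0,c_1,\dots$ denote positive absolute constants, and $C$ may change from line to line. Put $X_i(t)=\sqrt2B_i(t)-t$, so that
$$\mathbb Ee^{X_i(t)/2}=e^{-t/4},\qquad\mathbb Ee^{X_i(t)}=1,\qquad\mathbb Ee^{2X_i(t)}=e^{2t}. \tag{8}$$
In this appendix, $b>0$ is a free parameter and $\rho=me^{-b}$. The *value* of a path is its gain with respect to the $X_i$, minus $b$ per switch. Let $G(T)$ be the supremum of the values of paths on $[0,T]$. By Brownian scaling,
$$\lim_{T\to\infty}\mathbb EG(T)/T=2\kappa_m/b-1. \tag{9}$$
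We show that this limit changes sign when $\rho$ is of order $1/\log n$.

### D.1. Upper bound

For integers $k\ge0$, define
$$\chi_{i,k}=X_i(k+1)-X_i(k),\qquad O_{i,k}=\exp\max_{k\le s\le t\le k+1}\big(X_i(t)-X_i(s)\big)\ge1 .$$
The pairs $(\chi_{i,k},O_{i,k})$ are i.i.d., and $O_{i,k}$ has moments of all orders. Let $\mathcal F_k$ be the Brownian filtration.

The following lemma is the source of the logarithmic factor. It is related to the summation lemma for weak-$L^1$ functions in [16], and its truncation step follows Lenglart [17].

**Lemma 2.** *Let $Z_i(0)=0$ and $Z_i(k+1)=Z_i(k)e^{\chi_{i,k}}+J_{i,k}$, where the inputs $J_{i,k}\ge0$ are $\mathcal F_{k+1}$-measurable. For an integer $p\ge2$, put*
$$S=\sum_{k<p}\max_iZ_i(k)O_{i,k},\qquad J=\sum_{k<p}\sum_iJ_{i,k}.$$
*Then $\mathbb E\sqrt S\le C\sqrt{\log p}\;\mathbb E\sqrt J$.*

*Proof.* Fix $x>0$ and define
$$\omega(z)=\min\{pz^2/x,\;z,\;x\},\qquad F(z)=\int_0^\infty\min(z,v)\,\frac{\omega(v)}{v^2}\,dv .$$
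Then $F(0)=0$, $0\le F'\le\lambda:=2+\log p$, and $F''(z)=-\omega(z)/z^2$. Since $\omega$ is non-decreasing, Taylor's formula gives, for $z,t>0$,
$$F(zt)\le F(z)+F'(z)z(t-1)-\tfrac18\omega(z)\mathbf 1\{t\ge2\}.$$
Take $t=e^{\chi_{i,k}}$, which has mean one and is independent of $Z_i(k)$. We obtain
$$\mathbb EF(Z_i(k+1))\le\mathbb EF(Z_i(k))-c_1\mathbb E\omega(Z_i(k))+\lambda\,\mathbb EJ_{i,k}.$$
Summation yields $\sum_{i,\,k<p}\mathbb E\omega(Z_i(k))\le C\lambda\,\mathbb EJ$.

The terms of $S$ that are at most $x/p$ contribute at most $x$ in total. For $z>x/p$, we have $\omega(z)=\min(z,x)$. Hence $S>2x$ implies $\sum_{i,\,k<p}\omega(Z_i(k)O_{i,k})\ge x$. Since $\omega(zO)\le O^2\omega(z)$ for $O\ge1$, and $O_{i,k}$ is independent of $Z_i(k)$, Markov's inequality gives
$$\mathbb P(S>2x)\le C\lambda\,\mathbb EJ/x .$$

Apply this bound with the inputs cut off when their running total reaches $x/\lambda$, scaling down the last batch so as not to exceed this level. The new inputs are adapted and have total $\min(J,x/\lambda)$. They agree with the old ones when $J\le x/\lambda$. Therefore
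$$\mathbb P(S>2x)\le\mathbb P(\lambda J>x)+C\,\mathbb E\min(\lambda J/x,1)\le C\,\mathbb E\min(\lambda J/x,1).$$
Integrate against $dx/(2\sqrt x)$, using $\int_0^\infty\min(a/x,1)\,dx/(2\sqrt x)=2\sqrt a$. ∎

**Domination of the paths.** Take $\rho=c_0/\log n$, with $c_0$ to be chosen. Put $\Gamma_k=\max\{1,\sum_iO_{i,k}/(m\,\mathbb EO_{1,0})\}$. Starting from $Z_i(0)=1$, define
$$A_k=\max_iZ_i(k)O_{i,k},\qquad J_{i,k}=e^{-b}A_kO_{i,k}/\Gamma_k,\qquad Z_i(k+1)=Z_i(k)e^{\chi_{i,k}}+J_{i,k}.$$
These variables have moments of all orders, and
$$\sum_iJ_{i,k}\le C\rho A_k. \tag{10}$$
Let $D_{i,k}$ be the supremum of $\sum(X_i(t)-X_i(s)-b)$ over finite families of non-overlapping intervals $[s,t]\subset[k,k+1]$. We claim that, for integer $T$,
$$G(T)\le\log A_T+\sum_{k<T}\Big(\log\Gamma_k+\sum_iD_{i,k}\Big). \tag{11}$$

By continuity, it suffices to consider a path with no switch at an integer time. Let $i_k$ be its worker at time $k$. If the path does not switch in $[k,k+1]$, its value increases there by
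$$\chi_{i_k,k}\le\log Z_{i_k}(k+1)-\log Z_{i_k}(k).$$
Otherwise, pair each segment lying strictly inside $[k,k+1]$ with one switch. One switch is left over, so the increase is at most
$$\log O_{i_k,k}+\log O_{i_{k+1},k}-b+\sum_iD_{i,k}.$$
In this case we use $Z_{i_{k+1}}(k+1)\ge e^{-b}Z_{i_k}(k)O_{i_k,k}O_{i_{k+1},k}/\Gamma_k$. Telescoping proves (11).

The error terms in (11) are small. First, $\mathbb E\log\Gamma_k\le\mathbb E(\Gamma_k-1)\le C/\sqrt m$. Second, $D_{i,k}$ can only increase if we replace $X_i(t)$ by $X_i(t)-t$ and $b$ by $b-1$. Apply Lemma 1 to this process on dyadic grids, with $\theta=2$. Monotone convergence gives
$$\mathbb ED_{i,k}\le\frac{2}{e^{2(b-1)}-1}\le\frac{C}{m^2}.$$

**The dominating process does not grow.** Let $H=\lceil8n\rceil$. For $g\ge0$, block $g$ consists of the integers in $[gH,(g+1)H)$, and $U_g$ is the sum of $A_k$ over this block. Decompose
$$Z_i(k)=e^{X_i(k)}+\sum_gZ_i^g(k),$$
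where $Z_i^g$ starts at zero and receives only the inputs $J_{i,j}$ with $j$ in block $g$. Put $A_k^g=\max_iZ_i^g(k)O_{i,k}$. This vanishes for $k\le gH$. By Lemma 2 and (10),
$$\mathbb E\Big(\sum_{gH\le k<(g+2)H}A_k^g\Big)^{1/2}\le C\sqrt{\rho\log n}\;\mathbb E\sqrt{U_g}.$$
For later times, treat the $mH$ inputs separately. Subadditivity of the square root, (8) and (10) give
$$\sum_{k\ge(g+2)H}\mathbb E\sqrt{A_k^g}\le CmHe^{-H/4}\sqrt\rho\;\mathbb E\sqrt{U_g}\le C\sqrt\rho\;\mathbb E\sqrt{U_g}.$$
In the same way, $\sum_k\mathbb E(\max_ie^{X_i(k)}O_{i,k})^{1/2}\le Cm$. Adding these contributions, we obtain for every $q$
$$\sum_{g\le q}\mathbb E\sqrt{U_g}\le Cm+C\sqrt{\rho\log n}\sum_{g\le q}\mathbb E\sqrt{U_g}.$$
Choose $c_0\le1$ so that $C\sqrt{c_0}\le1/2$. Then $\mathbb E\sqrt{A_T}\le Cm$ for all $T$, so $\mathbb E\log A_T$ is bounded above. Now (9) and (11) give $2\kappa_m/b-1\le C/\sqrt m$. Since $b=n+\log\log n-\log c_0$, the upper bound follows.

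### D.2. Lower bound

Take $\rho=a/\log n$, where $a$ is a large constant to be chosen. The constants $c_j$ below do not depend on $a$. Put $w=\sqrt n$ and $L=\lfloor w/10\rfloor$. Generation $g\ge1$ has the $L$ time *slots*
$$[gn-10l,\;gn-10l+1],\qquad 1\le l\le L .$$
In each slot we construct a time $t_l$ and a path on $[0,t_l]$, whose value we write as $\log u_l$. The *mass* of the generation is $U=\sum_lu_l$.

**Construction.** Split the workers into an odd and an even group, each of size at least $\lfloor m/2\rfloor$. In generation 1, follow one worker of the odd group to the left endpoint of each slot. Given generation $g$, take the group with the parity of $g+1$. For each of its workers $i$, define
$$Q_i=\max_ju_je^{X_i(gn)-X_i(t_j)},\qquad P_i(t)=e^{-b}Q_ie^{X_i(t)-X_i(gn)}\quad(t\ge gn).$$
Then $\log P_i(t)$ is the value of a path that switches to $i$ at one of the times $t_j$. Let $u_l'$ be the maximum of $P_i(t)$ over this group and over slot $l$ of generation $g+1$. Let $t_l'$ be a time at which it is attained, and put $U'=\sum_lu_l'$.

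This step uses the increments of the group on $[gn-w,(g+1)n]$. Earlier steps used the same group only up to time $(g-1)n$. Conditionally on generations $1,\dots,g$, the increments used are therefore still those of independent Brownian motions with drift. We work under this conditioning.

**The contributions of different slots add up.** Fix $i$ and write $Q=Q_i=\max_jq_j$, where $q_j=u_je^{X_i(gn)-X_i(t_j)}$. By (8), $\mathbb Eq_j=u_j$ and
$$\mathbb E\sqrt{q_jq_l}=\sqrt{u_ju_l}\,e^{-|t_j-t_l|/4}\le\sqrt{u_ju_l}\,e^{-9|j-l|/4}.$$
We have $Q\ge\sum_jq_j-\sum_{j<l}\min(q_j,q_l)$ and $\min(q_j,q_l)\le\sqrt{q_jq_l}$. Since $\sum_j\sqrt{u_ju_{j+k}}\le U$ for each $k$,
$$\mathbb EQ\ge U\Big(1-\sum_{k\ge1}e^{-9k/4}\Big)\ge\tfrac78U .$$
Minkowski's inequality and (8) give $\mathbb EQ^2\le U^2e^{2w}$. So the event $\mathcal G=\{U/4\le Q\le Ue^{3w}\}$ satisfies
$$\mathbb E[Q\mathbf 1_{\mathcal G}]\ge\big(\tfrac78-\tfrac14-e^{-w}\big)U\ge U/2. \tag{12}$$

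**Each dyadic level contributes.** Fix an integer $k$ with $\sqrt L\le2^k\le L$, and put $x_k=2^{-k}\rho U$. For $P_i$ to reach $x_k$, the process $X_i$ must rise after time $gn$ by
$$h=b+\log(x_k/Q)=n-k\log2+\log(U/Q).$$
On $\mathcal G$, we have $|h-n|\le4w$. Given $Q$, the time needed for this rise has the first-passage density
$$e^{-h}\frac{h}{\sqrt{4\pi t^3}}\exp\Big(-\frac{(h-t)^2}{4t}\Big).$$
On $\mathcal G$ and for $t\in[n-w,n]$, this is at least $c_2e^{-h}/w=c_22^kQ/(mUw)$. By (12), for each slot of generation $g+1$, the probability that $P_i$ *first* reaches $x_k$ in that slot is at least $c_32^k/(mL)$.

Each worker thus selects at most one slot, independently of the other workers. Let $\nu_k$ be the number of distinct slots selected. Since $2^k\le L$, each slot is selected with probability at least $c_42^k/L$, so $\mathbb E\nu_k\ge c_42^k$.

When balls are placed independently in bins, the indicators of the non-empty bins are negatively associated, and their sums satisfy the Chernoff bounds [18]. In particular,
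$$\mathbb P(\nu_k\le\mathbb E\nu_k/2)\le e^{-\mathbb E\nu_k/8}\le e^{-c_4\sqrt L/8}.$$
The number of values of $k$ is of order $\log n$. Hence, outside an event of probability at most $e^{-c_5n^{1/4}}$, we have $\nu_k\ge c_42^{k-1}$ for all of them. The levels $x_k$ not exceeding a number $u$ sum to at most $2u$. So, outside the same event,
$$U'\ge\frac12\sum_kx_k\,\#\{l:u_l'\ge x_k\}\ge\frac12\sum_kx_k\nu_k\ge c_6\,\rho U\log n=c_6\,aU .$$
Choose $a=e/c_6$. Then $\log(U'/U)\ge1$ outside the exceptional event.

**Completing the proof.** Let $u_j$ be the largest of the $u_l$. Fix a worker $i$ of the current group and a time $t$ in a slot of generation $g+1$. We always have
$$U'/U\ge L^{-1}e^{-b}e^{X_i(t)-X_i(t_j)}.$$
So the negative part of $\log(U'/U)$ has conditional $L^2$ norm at most $Cn$. By the Cauchy–Schwarz inequality,
$$\mathbb E\log(U'/U)\ge1-e^{-c_5n^{1/4}}-Cn\,e^{-c_5n^{1/4}/2}\ge0 .$$

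Now remove the conditioning. If $U^{(g)}$ is the mass of generation $g$, we have shown that $\mathbb E\log U^{(g)}\ge\mathbb E\log U^{(1)}>-\infty$. Extending the best path of generation $g$ along worker 1 gives
$$G(gn)\ge\log(U^{(g)}/L)-b+\min_{gn-w\le t\le gn}\big(X_1(gn)-X_1(t)\big).$$
Thus $\mathbb EG(gn)$ is bounded below uniformly in $g$. By (9),
$$2\kappa_m\ge b=n+\log\log n-\log a .$$
Together with Section D.1, this proves Theorem 4. ∎
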